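\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{dfn}{Definition}
\newtheorem{prop}{Proposition}
\newcommand{\dd}{\,{\rm d}}

\title{A Tangent-Line Proof of the PAC-Bayesian Bound\\ for Hostile Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Alquier and Guedj proved a PAC-Bayesian bound that remains valid for dependent and heavy-tailed observations. We derive it, in full generality and with the same constant, from the fact that $x\mapsto x^q$ lies above its tangents. The bound is first written as the posterior mean of an error bar, and the tangent is taken at that error bar. The proof does not invoke H\"older's inequality or a variational formula, and it has no parameter to optimize. The same error bars identify the optimal aggregation distribution with almost no calculation. The gain is modest and concerns self-contained proofs: if H\"older's inequality is granted for free, the original argument is at least as short.
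\end{abstract}

\section{Introduction}

PAC-Bayesian theory began with \citet{STW} and \citet{McA}; see \citet{survey} for an account of its development. Its inequalities control the risk of all randomized predictors at once, usually through an exponential moment of the loss. \citet{AG} showed that a polynomial moment is enough, whatever the dependence between the observations, provided that complexity is measured by a power divergence. Their theorem extends results of \citet{HJ} and \citet{Begin} on bounded losses.
\medskip

The central step in such results is the passage from the prior to an arbitrary distribution. Three methods are relevant here.
\begin{itemize}
\item \citet{Begin} and \citet{AG} use H\"older's inequality, followed by Markov's inequality. This is the simplest earlier proof that we know of. The same use of H\"older's inequality appears in recent work \citep[Lemma B.9]{Tsipory}.
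\item \citet{OH} and \citet{PG} integrate the Fenchel--Young inequality, which covers general $f$-divergences. To recover the bound of Alquier and Guedj in this way, one computes a convex conjugate, inserts a scale parameter and optimizes it.
\item \citet{LFG} start from the data processing inequality. Their change of measure inequalities concern probabilities of events, so a further step is needed to reach an integrated risk.
\end{itemize}

The proof below is close to the first two methods. Its only analytic ingredient is that, for $q>1$ and $x,y\geq 0$,
\begin{equation}
\label{tangent}
x^q-y^q=\int_y^x q\,t^{q-1}\dd t\;\geq\; q\,y^{q-1}(x-y),
\end{equation}
which holds whether $x\geq y$ or $x<y$, because $t^{q-1}$ increases with $t$. This inequality is classical \citep[Section 2.15]{HLP}. It is Young's inequality in other variables, and integrating it is a known way to prove H\"older's inequality. Applying Markov's inequality to an integral under the prior is also standard, and we use the same event as Alquier and Guedj. Our contribution is the arrangement: the bound is written as an average, so that \eqref{tangent} applies to it directly.
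\medskip

The proof is short enough to be given at once. Consider observations $(X_1,Y_1),\dots,(X_n,Y_n)$ with an arbitrary joint law, predictors $(f_\theta)_{\theta\in\Theta}$, a real-valued loss $\ell$ and a prior probability measure $\pi$ on $\Theta$. We take $\ell_i(\theta)=\ell[f_\theta(X_i),Y_i]$ to be jointly measurable in the sample and $\theta$, and integrable for each $\theta$. Put
$$
r_n(\theta)=\frac1n\sum_{i=1}^n\ell_i(\theta),\qquad
R(\theta)=\mathbb{E}[r_n(\theta)],\qquad
\Delta_n=|R-r_n|.
$$
We keep the notation of \citet{AG}, in which $\phi_p(x)=x^p$.

\begin{dfn}
The moment term of order $q$ is
$$
\mathcal{M}_{\phi_q,n}=\int\mathbb{E}\bigl[\Delta_n(\theta)^q\bigr]\,\pi({\rm d}\theta).
$$
\end{dfn}

\begin{dfn}
If a probability measure $\rho$ has a density $h$ with respect to $\pi$, its divergence of order $p$ is
$$
D_{\phi_p-1}(\rho,\pi)=\int h^p\dd\pi-1.
$$
If there is no such density, the divergence is $+\infty$.
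\end{dfn}

\begin{thm}[Alquier and Guedj]
\label{main}
Let $p>1$, $q=p/(p-1)$ and $\delta\in(0,1)$. On an event of probability at least $1-\delta$, every probability measure $\rho$ on $\Theta$ satisfies
$$
\left|\int R\dd\rho-\int r_n\dd\rho\right|
\leq B(\rho):=
\left(\frac{\mathcal{M}_{\phi_q,n}}{\delta}\right)^{\frac1q}
\bigl(D_{\phi_p-1}(\rho,\pi)+1\bigr)^{\frac1p}.
$$
\end{thm}

When either factor is infinite, $B(\rho)$ is read as $+\infty$ and nothing is asserted. Otherwise we prove that $\int\Delta_n\dd\rho\leq B(\rho)$. This also covers the case where the two risks are not separately integrable, the left-hand side being then understood as $|\int(R-r_n)\dd\rho|$.
\medskip

The idea is to regard $m=\mathcal{M}_{\phi_q,n}/\delta$ as a budget. Each $\rho$ spends it on error bars $w(\theta)$ with $\int w^q\dd\pi=m$, and $B(\rho)$ is their mean under $\rho$. The true errors $\Delta_n$ can have a larger mean only by exceeding the budget.

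\begin{proof}[Proof of Theorem \ref{main}]
We may assume $m<\infty$. By Tonelli's theorem, $W=\int\Delta_n^q\dd\pi$ has expectation $\delta m$. If $m=0$, then almost surely $\Delta_n$ vanishes $\pi$-almost everywhere, and the claim follows. Otherwise $m\,\mathbb{P}(W>m)\leq\mathbb{E}W=\delta m$, so $W\leq m$ with probability at least $1-\delta$.

Let $\rho$ have a density $h$ with $Z=\int h^p\dd\pi<\infty$, and set $w=c\,h^{p-1}$ with $c=(m/Z)^{1/q}>0$. Since $(p-1)(q-1)=1$,
\begin{equation}
\label{bars}
w^{q-1}=c^{q-1}h,\qquad
\int w^q\dd\pi=c^qZ=m,\qquad
\int w\dd\rho=cZ=B(\rho).
\end{equation}
Take $x=\Delta_n$ and $y=w$ in \eqref{tangent} and integrate against $\pi$. The subtracted terms are integrable by \eqref{bars}, and we get
\begin{equation}
\label{key}
\int\Delta_n^q\dd\pi-m\;\geq\; q\,c^{q-1}\left(\int\Delta_n\dd\rho-B(\rho)\right).
\end{equation}
On the event $\{W\leq m\}$, which does not involve $\rho$, the left-hand side is nonpositive. Hence $\int\Delta_n\dd\rho\leq B(\rho)$.
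\end{proof}

For $p=q=2$, the case of the chi-square divergence, inequality \eqref{key} is just $(\Delta_n-w)^2\geq0$, expanded and integrated.
\medskip

The proof is now complete and uses nothing from the later sections. Section \ref{sec-converse} shows that its two inequalities are themselves consequences of the theorem, which indicates how little is left to remove. Section \ref{sec-oracle} applies the error bars to the minimization of the bound.

\section{Recovering the classical inequalities}
\label{sec-converse}

One may ask whether the centering of $r_n-R$, or its structure as an empirical mean, allows a proof from weaker facts. A model with a single observation shows that the theorem already contains the facts we used.

\begin{prop}
\label{converse}
For a given $p>1$, the statement of Theorem \ref{main} implies Markov's inequality, H\"older's inequality with exponents $(p,q)$ on any probability space, and inequality \eqref{tangent}.
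\end{prop}

\begin{proof}[Proof of Proposition \ref{converse}]
Let $V\geq0$ be an integrable random variable, let $\varepsilon$ be an independent uniform sign, and let $g:\Theta\to[0,\infty)$ belong to $L^q(\pi)$. Take $n=1$, $Y_1=\varepsilon V^{1/q}$, the constant predictors $f_\theta\equiv g(\theta)$ and the loss $\ell(a,y)=ay$. Then $R=0$, and the theorem says that with probability at least $1-\delta$, every probability density $h\in L^p(\pi)$ satisfies
\begin{equation}
\label{model}
V^{\frac1q}\int gh\dd\pi\leq
\left(\frac{\mathbb{E}V}{\delta}\right)^{\frac1q}
\left(\int g^q\dd\pi\right)^{\frac1q}
\left(\int h^p\dd\pi\right)^{\frac1p}.
\end{equation}
The choice $g=h=1$ gives $\mathbb{P}(V>\mathbb{E}V/\delta)\leq\delta$, which is Markov's inequality.

For $V=1$, statement \eqref{model} is deterministic and has positive probability, so it is true. Letting $\delta\uparrow1$ gives H\"older's inequality for densities $h$, and then for all nonnegative $h\in L^p(\pi)$ by homogeneity.

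Finally, apply this last inequality with $h=1$, on two points of masses $t$ and $1-t$ at which $g$ equals $x$ and $y$. It reads
$$
\bigl(y+t(x-y)\bigr)^q-y^q\leq t\,(x^q-y^q).
$$
Dividing by $t$ and letting $t\downarrow0$ gives \eqref{tangent}.
\end{proof}

\section{Minimizing the bound}
\label{sec-oracle}

In this section $\ell\geq0$ and $0<m<\infty$. By \eqref{bars}, the upper bound on $\int R\dd\rho$ is
$$
\int r_n\dd\rho+B(\rho)=\int(r_n+w)\dd\rho.
$$
This suggests choosing the error bars so that $r_n+w$ is constant wherever $\rho$ puts mass. The result is the distribution introduced by \citet[Section 4]{AG}.

\begin{dfn}
Let $\overline r_n$ be the solution $u$ of $\int[u-r_n]_+^q\dd\pi=m$. Put $\hat w=[\overline r_n-r_n]_+$, and let $\hat\rho_n$ be the probability measure whose density with respect to $\pi$ is proportional to $\hat w^{q-1}$.
\end{dfn}

The integral is finite and continuous in $u$, vanishes for $u\leq0$, increases strictly once it is positive, and is unbounded. So $\overline r_n$ exists and is unique. The density of $\hat\rho_n$ is bounded, so its divergence is finite. The next statement gathers Propositions 11 and 12 of \citet{AG}.

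\begin{prop}
\label{minimizer}
For every sample,
$$
\overline r_n=\int r_n\dd\hat\rho_n+B(\hat\rho_n)
=\min_\rho\left\{\int r_n\dd\rho+B(\rho)\right\}.
$$
Moreover, with probability at least $1-\delta$,
$$
\int R\dd\hat\rho_n\leq\overline r_n
\leq\inf_\rho\left\{\int R\dd\rho+2B(\rho)\right\}.
$$
\end{prop}

\begin{proof}[Proof of Proposition \ref{minimizer}]
The error bar of $\hat\rho_n$ is proportional to $\hat w$, and the $q$-th powers of both integrate to $m$, so it equals $\hat w$. Since $r_n+\hat w=\overline r_n$ holds $\hat\rho_n$-almost surely, the first equality follows from \eqref{bars}.

The rest follows Alquier and Guedj, with \eqref{key} in place of H\"older's inequality. The derivation of \eqref{key} applies to any nonnegative measurable function in place of $\Delta_n$. For $\hat w$ it gives $\int\hat w\dd\rho\leq B(\rho)$. As $\overline r_n\leq r_n+\hat w$ everywhere, we obtain $\overline r_n\leq\int r_n\dd\rho+B(\rho)$ for every $\rho$, which is the second equality. Finally, on $\{W\leq m\}$ we have
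$$
\int R\dd\hat\rho_n\leq\int r_n\dd\hat\rho_n+B(\hat\rho_n)
\quad\text{and}\quad
\int r_n\dd\rho\leq\int R\dd\rho+B(\rho)
$$
for every $\rho$. Together with the two equalities, these prove the last claim.
\end{proof}

\section{Discussion}

Writing the bound of \citet{AG} as the mean of an error bar reduces its proof to one integration of \eqref{tangent} and one use of Markov's inequality. Compared with the original proof written out in full, there is no intermediate inequality between norms, and only one function is rescaled, the random error $\Delta_n$ being left as it is. Compared with the variational proofs, there is no conjugate to compute and no scale to optimize. The check that $\hat\rho_n$ attains the minimum, originally a calculation of the equality case in H\"older's inequality, becomes the integration of a constant.

We do not claim a new mechanism, nor a proof shorter than the original one when H\"older's inequality is quoted without proof. Proposition \ref{converse} explains why a large gain should not be expected: any proof of Theorem \ref{main} becomes, after a few more lines, a proof of both H\"older's and Markov's inequalities.

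\begin{thebibliography}{99}

\bibitem[Alquier(2024)]{survey}
P.~Alquier. User-friendly introduction to PAC-Bayes bounds. \emph{Foundations and Trends in Machine Learning}, 17(2), 2024. arXiv:2110.11216.

\bibitem[Alquier and Guedj(2018)]{AG}
P.~Alquier and B.~Guedj. Simpler PAC-Bayesian bounds for hostile data. \emph{Machine Learning}, 107(5):887--902, 2018. arXiv:1610.07193.

\bibitem[B\'egin et~al.(2016)]{Begin}
L.~B\'egin, P.~Germain, F.~Laviolette and J.-F.~Roy. PAC-Bayesian bounds based on the R\'enyi divergence. In \emph{AISTATS}, 2016.

\bibitem[Hardy et~al.(1952)]{HLP}
G.~H.~Hardy, J.~E.~Littlewood and G.~P\'olya. \emph{Inequalities}. Cambridge University Press, second edition, 1952.

\bibitem[Honorio and Jaakkola(2014)]{HJ}
J.~Honorio and T.~Jaakkola. Tight bounds for the expected risk of linear classifiers and PAC-Bayes finite-sample guarantees. In \emph{AISTATS}, 2014.

\bibitem[Liu et~al.(2026)]{LFG}
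Y.~Liu, Y.~Fan and D.~G\"und\"uz. Tighter information-theoretic generalization bounds via a novel class of change of measure inequalities. arXiv:2602.07999, 2026.

\bibitem[McAllester(1998)]{McA}
D.~A.~McAllester. Some PAC-Bayesian theorems. In \emph{COLT}, 1998.

\bibitem[Ohnishi and Honorio(2021)]{OH}
Y.~Ohnishi and J.~Honorio. Novel change of measure inequalities with applications to PAC-Bayesian bounds and Monte Carlo estimation. In \emph{AISTATS}, 2021. arXiv:2002.10678.

\bibitem[Picard-Weibel and Guedj(2022)]{PG}
A.~Picard-Weibel and B.~Guedj. Change of measure through the Legendre transform. arXiv:2202.05568, 2022.

\bibitem[Shawe-Taylor and Williamson(1997)]{STW}
J.~Shawe-Taylor and R.~C.~Williamson. A PAC analysis of a Bayesian estimator. In \emph{COLT}, 1997.

\bibitem[Tsipory et~al.(2026)]{Tsipory}
M.~Tsipory, O.~Gaash, I.~Harel, N.~Srebro and D.~Soudry. Global convergence in deep networks via the second law of thermodynamics. arXiv:2610.24775, 2026.

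\end{thebibliography}

\end{document}
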